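# A sharp threshold for identifiability in Markov equivalence classes of sparse ancestral graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independencies determine a causal graph only up to its Markov equivalence class. Simulations show that most edges are directed in a typical class of sparse directed acyclic graphs, yet the class of a random sparse graph of this kind is very large. In this paper, we allow latent confounders and study classes of maximal ancestral graphs with $p$ vertices and at most $n$ edges. When $n/p$ lies between a large constant and a small power of $p$, we prove that a uniformly random class has $p\exp\{-(1\pm\varepsilon)n/p\}$ edges with undetermined orientation, up to rounding. Hence there is a sharp threshold at $n=p\log p$. With high probability, (1) below the threshold the class has at least $\exp\{p^{\Omega(1)}\}$ members, (2) above it the class has exactly one member and (3) above it all direct causes are identified, as are all causal effects in linear models. Corresponding results hold for any fixed positive proportion of confounded edges. The proof rests on a sharp estimate of how the number of sparse maximal ancestral graphs changes when one vertex is added.

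## 1. Introduction

A causal graph cannot in general be recovered from observational data, because several graphs may encode the same conditional independencies. Orientations on which these graphs disagree must be settled by experiments or by further assumptions. It is therefore useful to know how many orientations remain undetermined for a typical member of a model space.

He, Jia and Yu [7] studied this question for sparse directed acyclic graphs (DAGs). They built a reversible Markov chain on the equivalence classes with $p$ vertices and at most $n$ edges. For $n/p=1.2$, $1.5$ and $3$, they found that about 92%, 95% and 98% of the edges of a uniformly random class are directed. They took this as encouragement for observational causal learning, on the assumption that there are no latent or selection variables.

In a system with thousands of variables, latent confounders are hard to rule out. The appropriate graphs are then the maximal ancestral graphs (MAGs) of Richardson and Spirtes [12]. Each adjacency now has three possible explanations instead of two, and one might expect less to be identifiable.

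In this paper, we prove that the opposite holds in the corresponding model space. The proportion of undetermined edges decays exponentially in $n/p$, and we find the exponent. Once $n$ exceeds $(1+\varepsilon)p\log p$, a typical sparse class has no undetermined edge at all.

### 1.1. A Markov equivalence class with latent variables and its representation

Our graphs have vertex set $[p]=\{1,\dots,p\}$ and at most one edge on each pair of vertices. An edge is directed ($\to$) or bidirected ($\leftrightarrow$). Each end of an edge carries a *mark*, which is an arrowhead or a tail. If $u\to v$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. If $u\leftrightarrow v$, they are *spouses*. We write $\mathrm{pa}(v)$, $\mathrm{sp}(v)$ and $\mathrm{an}(v)$ for the parents, spouses and ancestors of $v$, with $v\in\mathrm{an}(v)$, and $e(G)$ for the number of edges. Neighbors and distances refer to the *skeleton*, which is the graph with its marks ignored.

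A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its spouses. An interior vertex of a path is a *collider* if both of its edges on the path have arrowheads at it. A path is *inducing* if every interior vertex is a collider and an ancestor of an endpoint. An ancestral graph is a *MAG* if the endpoints of every inducing path are adjacent [12, Theorem 4.2]. Induced subgraphs of MAGs are MAGs. Every DAG with latent variables has a MAG that encodes its separations and ancestral relations among the observed variables [12].

A *$v$-structure* centered at $v$ is a path $(x,v,y)$ on which $v$ is a collider and $x,y$ are not adjacent. A path $(x,q_1,\dots,q_k,v,y)$ with $k\ge1$ is *discriminating* for $v$ if $x,y$ are not adjacent and every $q_i$ is a collider and a parent of $y$. Two MAGs are *Markov equivalent* if they encode the same conditional independencies.

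**Lemma 1** (Spirtes and Richardson [14]; see also [1]). *Two MAGs are Markov equivalent if and only if they have the same skeleton, the same $v$-structures and the same collider status for $v$ on every path that is discriminating for $v$ in both.*

In particular, equivalent MAGs remain equivalent when the same vertices are deleted from both. We call this property *heredity*.

**Definition 1** (Undetermined edge). A mark is *invariant* in a class $\mathcal C$ if it is the same in all members of $\mathcal C$. An edge is *undetermined* if at least one of its marks is not invariant. The number of undetermined edges is denoted by $U(\mathcal C)$.

A class is represented by its partial ancestral graph (PAG), which shows the invariant marks and draws the others as circles. The size of the class satisfies $|\mathcal C|\le 3^{U(\mathcal C)}$.

### 1.2. Random Markov equivalence classes

Gillispie and Perlman [6] enumerate the classes of DAGs with at most ten vertices. Steinsky [15] shows that the proportion of DAGs that are alone in their class tends to about $1/13.65$. Schmid and Sly [13] prove that the ratio of classes to DAGs has a positive limit. These results concern dense graphs. Katz et al. [10] and Engel and Schmid [5] treat DAGs generated along a given order and by preferential attachment, respectively. Bernstein and Tetali [3] examine the chain of [7].

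The closest work is that of Jahn, Eberhardt and Schulman [9]. They draw a DAG with probability proportional to $\{q/(1-q)\}^{e(G)}$, where $6/p\le q=o(1/\log p)$. They show that, with high probability, its class has at least $2^{\Omega(q^{-1}/\log^2 q^{-1})}$ members. So sparse DAGs remain far from identifiable even when the average degree is a power of $p$. They also show that dense acyclic mixed graphs have large classes, and they leave open whether MAGs have smaller ones. Classes of MAGs have been counted on a few vertices [8], but we know of no earlier asymptotic description of random sparse MAGs or of their classes.

The arguments of [9, 13] use a layer decomposition under which parent sets are conditionally independent. Maximality destroys this independence, because it is a condition on paths of unbounded length. We use switchings instead (see [16]), together with a comparison of consecutive numbers of vertices in the spirit of Kleitman and Rothschild [11].

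Section 2 states the main results. Section 3 introduces the operators and the ratio estimate behind them, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Markov equivalence classes of MAGs with sparsity constraints

### 2.1. The number of undetermined edges

**Definition 2** (Two models). Fix $\beta\in(0,1)$, and consider the MAGs on $[p]$ with at most $n$ edges.

(a) In the *class model*, a class is drawn with probability proportional to $\{\beta/(1-\beta)\}^k$, where $k$ is the number of its edges with two invariant arrowheads.

(b) In the *graph model*, a MAG is drawn with probability proportional to $\{\beta/(1-\beta)\}^k$, where $k$ is the number of its bidirected edges. We then take its class.

For $\beta=1/2$, the class model is uniform on classes, as in [7], and the graph model is uniform on MAGs. Put $d=2n/p$. We will see that most vertices have about $d$ neighbors, of which about $\beta d$ are spouses. Thus $\beta$ measures the amount of confounding.

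**Theorem 1** (Undetermined edges and class size). *For all $\beta,\varepsilon\in(0,1)$ there are $d_0,c>0$ with the following property. If $d_0\le d\le p^c$, then in either model, with probability at least $1-e^{-cd}$,*
$$
U(\mathcal C)\le p\,e^{-(1-\varepsilon)\beta d}\qquad\text{and}\qquad \log_2|\mathcal C|\ge\big\lfloor p\,e^{-(1+\varepsilon)\beta d}\big\rfloor .
$$
*The same holds if exactly $n$ edges are required.*

Since $|\mathcal C|\le3^{U(\mathcal C)}$, this determines the exponent for both $U(\mathcal C)$ and $\log|\mathcal C|$.

### 2.2. The threshold and its consequences

**Theorem 2** (Sharp threshold). *For every $\beta\in(0,1)$ there is $c>0$ such that the following hold in either model, for every $\varepsilon\in(0,1)$, with probability tending to one as $p\to\infty$.*

1. *If $d\to\infty$ and $\beta d\le(1-\varepsilon)\log p$, then $\log_2|\mathcal C|\ge p^{\varepsilon/2}$.*
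2. *If $\beta d\ge(1+\varepsilon)\log p$ and $d\le p^c$, then $|\mathcal C|=1$.*

The ratio of classes to graphs measures how much the search space shrinks when one works with classes. It is the expectation of $1/|\mathcal C|$ in the uniform graph model, so Theorem 2 gives its limit.

**Corollary 1** (Ratio of classes to graphs). *Among MAGs on $[p]$ with at most $n$ edges, the ratio of classes to graphs tends to $0$ if $p\ll n\le(1-\varepsilon)p\log p$. It tends to $1$ if $(1+\varepsilon)p\log p\le n\le p^{1+c}$, for an absolute constant $c>0$.*

In general a directed edge of a MAG may be confounded, and it need not represent a direct cause. Above the threshold these ambiguities disappear too. In a DAG with latent variables, call $u$ a *direct cause* of $v$ if there is a directed path from $u$ to $v$ whose interior vertices are all latent.

**Corollary 2** (Causes and effects). *Under the conditions of Theorem 2(2), with probability tending to one, the unique member $G$ of $\mathcal C$ has the following property. Let $\mathcal D$ be any DAG with latent variables whose separations among the observed variables are those of $G$. Then the observed direct causes of each $v$ in $\mathcal D$ are exactly its parents in $G$. In a nondegenerate linear structural equation model on $\mathcal D$, all causal effects between observed variables are determined by the regressions of the variables on these parents.*

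## 3. Operators on MAGs and the growth of the model space

### 3.1. Two kinds of vertices

Let $I(v)=\mathrm{pa}(v)\cup\mathrm{sp}(v)$ be the set of neighbors that put an arrowhead at $v$.

**Definition 3** (Strong and open vertices). Let $v$ be a vertex of a MAG.

(a) It is *strong* if it has a neighbor and, for every neighbor $x$, at least two members of $I(v)$ are different from and not adjacent to $x$. Otherwise it is *weak*. It is *deep* if no weak vertex lies within distance 3 of it.

(b) It is *open* if it has a neighbor, lies on no triangle and is the center of no $v$-structure, and if for every neighbor $y$ the edge between $v$ and $y$ belongs to a $v$-structure centered at $y$.

By Lemma 1, all members of a class have the same open vertices.

**Lemma 2.** *Let $G$ be a MAG.*

1. *Suppose $v$ is strong, and $R\not\ni v$ contains at most one neighbor of $v$. In $G-R$, every arrowhead at $v$ belongs to a $v$-structure centered at $v$, there is at least one such arrowhead, and all marks at $v$ are invariant. In particular, this holds in $G$.*
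2. *If $G$ has $s$ open vertices, then its class has at least $2^s$ members.*

Theorem 1 thus reduces to showing that weak vertices are few and open vertices are many.

### 3.2. Valid insertion of vertices

We need operators that add a vertex with many parents and spouses while keeping the graph maximal.

**Definition 4** (Blocked vertices). Let $P$ be a vertex set of an ancestral graph $H$, and let $z\notin\mathrm{an}(P)$. A vertex $w\ne z$ is a *blocker* of $z$ for $P$ if a path of bidirected edges joins $z$ to $w$ inside $\mathrm{an}(P)\cup\mathrm{an}(w)$. The set $F_H(P)$ consists of $\mathrm{an}(P)$ and all vertices that have a blocker for $P$.

**Lemma 3** (Validity). *Let $H$ be a MAG, and let $P_1,\dots,P_\ell,S_1,\dots,S_\ell$ be vertex sets such that $S_i\cap F_H(P_j)=\varnothing$ for all $i,j$. Add new vertices $x_1,\dots,x_\ell$, where $x_i$ has parents $P_i$, spouses $S_i$ and no other neighbor. The resulting graph is a MAG.*

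### 3.3. The ratio estimate

From now on we condition on the number $m$ of edges. A sequence of triples $(p,m,d)$ is *admissible* if
$$
d\to\infty,\qquad \log d=o(\log p),\qquad m=(1+o(1))dp/2 .
$$
Asymptotic statements refer to an arbitrary admissible sequence, and inequalities are claimed for all but finitely many of its terms. Put
$$
a=(1-\beta)d,\qquad b=\beta d,\qquad \lambda=a/p,\qquad \mu=b/p .
$$
A directed edge has weight $\lambda$ and a bidirected edge has weight $\mu$. The weight $\omega$ of a graph or of an edge set is the product of its edge weights. Let $Z(p',m')$ be the total weight of the MAGs on $[p']$ with $m'$ edges. The graph model is then $\mathbb P(G)=\omega(G)/Z(p,m)$.

If $p'\sim p$ and $m'\sim m$, then $(p',m',dp'/p)$ is admissible and has the same $\lambda$ and $\mu$. An estimate proved for all admissible sequences therefore holds uniformly for such $p',m'$, and it may be iterated.

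**Definition 5** (Pliable vertex). A vertex $x$ of $G$ is *$\delta$-pliable* if it has $a\pm\delta d$ parents, $b\pm\delta d$ spouses and at most $\delta d$ children, and $|F_G(\mathrm{pa}(x))|\le\delta p$.

**Proposition 1.** *For every fixed $\delta\in(0,1)$, the graph model has at least $\delta p/4$ vertices that are $\delta$-pliable, with probability at least $1-e^{-d}$.*

Once the edges to its children are deleted, a pliable vertex can choose new spouses almost anywhere. This freedom gives our main tool.

**Theorem 3** (Ratio estimate). *We have*
$$
Z(p,m+j)=e^{o(d+|j|)}Z(p,m)\quad\text{for } j=o(m), \tag{3.1}
$$
$$
Z(p,m)=e^{d+o(d)}Z(p-1,m). \tag{3.2}
$$
*Moreover, for $1\le k=o(p)$ and uniformly in $j\ge0$,*
$$
Z(p-k,m-j)\le e^{-dk+o(dk+j)}Z(p,m). \tag{3.3}
$$

This explains the exponent in Theorem 1. A vertex with no arrowhead can choose only its children, and these choices have total weight about $e^a$. By (3.2), an unrestricted vertex contributes about $e^{a+b}$. The ratio is $e^{-\beta d}$.

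## 4. Conclusions and discussions

We have determined, up to a small error in the exponent, how many orientations are left undetermined in a typical sparse equivalence class with latent confounders. The contrast with DAGs has a simple source. Every DAG has vertices without parents, and no $v$-structure is centered at them. Confounders place arrowheads at these vertices too.

The results have three limitations. First, like those of [7], they describe a model space, and their statistical use requires faithfulness and enough data. Hiding variables in a random DAG gives a different distribution on MAGs, which we do not treat. Second, the constants $d_0$ and $c$ are not explicit, so we make no claim about the small ratios $n/p\le3$ simulated in [7] or about dense graphs. Third, we do not determine the behavior inside the window $\beta d=(1+o(1))\log p$.

## Appendix: Preliminary results and proofs

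Below, $C$ denotes constants that depend only on $\beta$. The symbol $g$ denotes quantities that do not depend on $p,m,d$ and tend to zero with $\delta$. Both may change from line to line.

### A.1. Two preliminary results

**Lemma 4** (Zhang [17, Theorems 1 and 2]; see also [2]). *Let $\mathcal C$ be a class of MAGs.*

1. *Starting from the skeleton, the orientation rules R0–R4 of the FCI algorithm produce only invariant marks, and they produce every invariant arrowhead.*
2. *The graph formed by the edges with no invariant arrowhead has an acyclic orientation without $v$-structures. Take any such orientation, keep all invariant arrowheads and make the remaining marks tails. The result is a member of $\mathcal C$.*

We need only the following feature of the rules. Each application concerns one configuration: a path on three vertices, a triangle, four vertices spanning five edges, or a discriminating path. Its premises are adjacencies, earlier marks and the collider statuses of Lemma 1 within the configuration. Its conclusion holds in any MAG that satisfies these premises. Each configuration has diameter at most 3.

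Fix a rule for choosing the orientation in Lemma 4(2) that depends only on the edge set to be oriented. We call the resulting member of the class *canonical*. Its bidirected edges are exactly those with two invariant arrowheads. Hence the class model is
$$
\mathbb P^*=\mathbb P(\,\cdot\mid G\text{ is canonical}).
$$
The *weight of a class* is the weight of its canonical member, and $Z^*(p,m)$ is the total weight of the classes.

**Lemma 5** (Bollobás and Thomason [4]). *Let a family of subsets of a finite set be closed under taking subsets, and let $\rho_k$ be the proportion of $k$-sets that belong to it. Then $\rho_j\ge\rho_k^{\,j/k}$ for $1\le j\le k$.*

### A.2. Graphical lemmas

An inducing path is *long* if it has an interior vertex. An edge of a MAG is *forced* if its ends are also joined by a long inducing path. Let $W(x)$ be the set of vertices joined to $x$ by forced edges.

**Lemma 6.** *Let $(u,z_1,\dots,z_k,w)$ be a long inducing path in an ancestral graph. Then $z_1\in\mathrm{an}(w)$, $z_k\in\mathrm{an}(u)$, neither endpoint is an ancestor of the other, and all edges of the path are bidirected. Moreover, forced edges are bidirected, and a MAG is determined by its unforced edges.*

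*Proof.* The first edge has an arrowhead at $z_1$, so $z_1\notin\mathrm{an}(u)$ and hence $z_1\in\mathrm{an}(w)$. Likewise $z_k\in\mathrm{an}(u)\setminus\mathrm{an}(w)$. It follows that neither endpoint is an ancestor of the other. So the first and last edges are bidirected, as is any edge between $u$ and $w$. The remaining edges of the path join two colliders.

For the last claim, fix a topological order of the directed edges. Sort the pairs of vertices by their later member, and then by their earlier member. Every edge of a long inducing path between $u$ and $w$ precedes the pair $\{u,w\}$. The forced edges can therefore be recovered one at a time. ∎

*Proof of Lemma 2.* (1) In $G-R$ the set $I(v)$ is nonempty, and for each neighbor $x$ of $v$ some $y\in I(v)\setminus\{x\}$ is not adjacent to $x$. If $x\in I(v)$, then $(x,v,y)$ is a $v$-structure. So all arrowheads at $v$ are invariant. If $x\notin I(v)$, then $(x,v,y)$ is not a $v$-structure, and the arrowhead from $y$ is invariant. So the tail at $v$ is invariant.

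(2) An open vertex has no parent and at most one spouse, and no two open vertices are adjacent. Direct all edges at open vertices away from them. For each open $z$, let $y_z$ be its first child in a topological order. Now change $z\to y_z$ to $z\leftrightarrow y_z$ for an arbitrary set of open vertices.

Each of these $2^s$ graphs is ancestral, by the choice of $y_z$. By Lemma 6, every vertex of a long inducing path has a parent or two spouses. Such paths therefore avoid the open vertices and are the same as in $G$. So each graph is a MAG. It has the same colliders as $G$, and it is equivalent to $G$ by Lemma 1. ∎

*Proof of Lemma 3.* The new graph is ancestral, because $S_i\cap\mathrm{an}(P_i)=\varnothing$. The $x_i$ have no children, so they are not interior vertices of inducing paths. Suppose that a long inducing path starts with $x_i\leftrightarrow z$ and ends at $w$. If $w$ is in $H$, then $w$ is a blocker of $z$ for $P_i$. If $w=x_j$, then $z\in\mathrm{an}(P_j)$. Both contradict $z\in S_i$. So all long inducing paths are those of $H$. ∎

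**Lemma 7.** *Let $G$ be a MAG.*

1. *If $\mathrm{an}(P)\subseteq\mathrm{an}(P')$ and $z\notin\mathrm{an}(P')$, then every blocker of $z$ for $P$ is a blocker for $P'$. The set $F_G(P)$ can only shrink when $P$ is replaced by a subset or $G$ by a subgraph.*
2. *No path in Definition 4 with $P=\mathrm{pa}(x)$ contains $x$.*
3. *If $z\in\mathrm{sp}(x)$, then every blocker of $z$ for $\mathrm{pa}(x)$ is in $W(x)$.*

*Proof.* Part (1) follows from the definition. For (2), note that $x\notin\mathrm{an}(P)$. If $x\in\mathrm{an}(w)$, then the whole path lies in $\mathrm{an}(w)$, including a spouse of $w$, which is impossible. For (3), prefixing $x\leftrightarrow z$ to the path gives a long inducing path from $x$ to the blocker. ∎

**Lemma 8.** *Let $G$ be canonical, and let $R$ be a set of deep vertices at mutual distances at least 3. Then $H=G-R$ is canonical.*

*Proof.* By heredity, a mark that is invariant for $H$ is invariant for $G$. Conversely, run R0–R4 for $G$. We show by induction that each mark produced on an edge of $H$ is invariant for $H$.

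For a mark at a strong vertex this is Lemma 2(1), since no vertex has two neighbors in $R$. A mark at a weak vertex comes from a configuration within distance 3 of that vertex, so the configuration avoids $R$. Its premises hold in all members of the class of $H$, by induction and Lemma 1. Hence so does its conclusion.

Thus $G$ and $H$ have the same invariant arrowheads on the edges of $H$. An edge of $G$ with no invariant arrowhead has two weak ends, so it lies in $H$. The construction of Lemma 4(2) therefore gives the same marks in both graphs. ∎

### A.3. Coarse estimates

**Lemma 9.** *There is $C_0=C_0(\beta)\ge3$ such that the following hold.*

1. *For $0\le k\le4d$ and any $m'$, we have $Z(p-1,m'-k)\le e^{Cd}Z(p,m')$. The same is true of $Z^*$.*
2. *If $R$ is a nonempty vertex set and $D\ge C_0d|R|$, then $\mathbb P(\text{at least }D\text{ edges meet }R)\le e^{-D}$.*

*Proof.* (1) Add a vertex with $k$ arbitrary parents and no other edge. This is valid by Lemma 3, and the choices have weight $\binom{p-1}k\lambda^k\ge e^{-Cd}$. If we start from canonical graphs, heredity shows that the results lie in distinct classes and that their bidirected edges are invariant. This gives the claim for $Z^*$.

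(2) If there are $m'\le m$ edges, vertex $p$ has degree at most $3d$ with probability at least $1/2$. All ways to attach one vertex have total weight at most $(1+2\lambda+\mu)^p\le e^{2d}$. By (1), for $0\le j\le d$,
$$
Z(p,m')\le2e^{2d}\sum_{k\le3d}Z(p-1,m'-k)\le e^{Cd}Z(p,m'+j).
$$
Iteration gives $Z(p,m-j)\le e^{C(d+j)}Z(p,m)$ for all $j\ge0$. Since $G-R$ is a MAG and $Z$ increases with the number of vertices, the probability in (2) is at most
$$
\sum_{j\ge D}\frac{(2d|R|)^j}{j!}\,e^{C(d+j)}.
$$
This is at most $e^{-D}$ when $C_0$ is large. ∎

For each acyclic graph, fix a topological order. Cut it into $L=\lfloor d\rfloor$ intervals of nearly equal size, and put $t(v)=i/L$ on the $i$th interval.

**Definition 6** (Regularity). A MAG is *$\gamma$-regular* if all degrees are at most $\gamma p/2$ and the following hold.

- **(r1)** All but $\gamma p$ vertices $v$ have $at(v)\pm\gamma d$ parents, $a(1-t(v))\pm\gamma d$ children and $b\pm\gamma d$ spouses.
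- **(r2)** If $|X|,|Y|\ge\gamma p$, then at least $\mu|X||Y|/2$ pairs $(x,y)\in X\times Y$ are spouses.
- **(r3)** There are at most $\gamma m/\log p$ forced edges.
- **(r4)** Let $|X|,|Y|\ge\gamma p$, with $t(y)<t(x)$ for all $y\in Y$ and $x\in X$. Then for some $y\in Y$, the set of children of $y$ in $X$ is contained in no set $W(w)$.

**Lemma 10.** *We have $Z(p,m)\ge e^{m-o(m)}$. All graphs on $[p]$ without directed cycles have total weight at most $e^{m+o(m)}$. For fixed $\gamma>0$, the graph model is $\gamma$-regular with probability $1-e^{-\Omega(p)}$.*

*Proof.* Fix $k\ge2$ and divide $[p]$ into $k$ nearly equal layers. Build a skeleton by adding $m$ edges between different layers, one at a time. Keep all degrees at most $\lceil d^2\rceil$, and create no cycle of length at most $2k$. At each step these rules exclude only $O(p^2/d)+p^{1+o(1)}$ pairs.

Make each edge either bidirected or directed toward the later layer. A spouse that is also an ancestor would give a cycle of length at most $k$. By Lemma 6, a long inducing path would give a cycle
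$$
u\leftrightarrow z_1\to\cdots\to w\leftrightarrow z'\to\cdots\to u
$$
of length at most $2k$, where $z'$ is its last interior vertex. The two directed paths here are disjoint, since $z_1\notin\mathrm{an}(u)$. So we obtain a MAG, and
$$
Z(p,m)\ge\{(1-1/k-o(1))\,dp/2\}^m/m!.
$$
As $k$ is arbitrary, the first claim follows.

There are at most $L^p=e^{o(m)}$ functions $t$. For each, let $Q_t$ be the law of the following random multigraph with independent edges. Each $u\to v$ with $t(u)\le t(v)$ is present with probability $\lambda/(1+\lambda)$, and each $u\leftrightarrow v$ with probability $\mu/(1+\mu)$. Every acyclic $G$ with function $t$ satisfies
$$
\omega(G)\le e^{m+o(m)}Q_t(G).
$$
This proves the second claim. It also shows that an event with $Q_t$-probability $e^{-\Omega(m)}$, uniformly in $t$, has $\mathbb P$-probability $e^{-\Omega(m)}$.

The degree bound follows from Lemma 9(2). If (r1) fails, then one of the three counts deviates in the same direction on at least $\gamma p/6$ vertices. For a given set of such vertices, Chernoff's bound for the sum gives $Q_t$-probability $e^{-\Omega(m)}$. The same bound applies to a given pair $X,Y$ in (r2). There are at most $4^p=e^{o(m)}$ choices of sets, so (r1) and (r2) follow.

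By Lemma 6, deleting the forced edges is injective. The graphs that violate (r3) therefore have total weight at most $\mu^{\gamma m/\log p}e^{m+o(m)}=e^{(1-\gamma)m+o(m)}$.

For (r4), use (r3) with $\gamma'=(1-\beta)\gamma^2/10$ in place of $\gamma$. This leaves at most $e^{2\gamma'm}$ candidates for the set of forced edges, and we may assume that their degrees are at most $\gamma p/2$. Fix a candidate and sets $X,Y$. Under $Q_t$, the children of a given $y\in Y$ in $X$ lie in a single $W(w)$ with probability at most
$$
(1+\lambda)^{-|X|}\Big[1+\sum_w\big\{(1+\lambda)^{|W(w)|}-1\big\}\Big]
\le(1+\lambda)^{-\gamma p}\big(1+2m\lambda e^{\gamma a/2}\big)\le e^{-\gamma a/3}.
$$
These events are independent over $y$. The union bound is $4^pe^{2\gamma'm}e^{-\gamma^2ap/3}=e^{-\Omega(m)}$. ∎

### A.4. Proof of Proposition 1

Regularity alone does not bound the blocked sets, since they depend on the edges that are present. We show that large blocked sets would force many vertices to choose their spouses from a small set that is determined beforehand.

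Put $\sigma=\delta^2/50$, and let $\gamma>0$ be sufficiently small in terms of $\delta$ and $\beta$. For a MAG $G$, define
$$
T_z=\{y: z\in F_G(\mathrm{pa}(y))\},\qquad B=\{z:|T_z|\ge4\sigma p\}.
$$
Let $G^x$ be $G$ with the bidirected edges at $x$ deleted. We use three further sets:

- $B_x$ consists of the $z$ that lie in $F_{G^x}(\mathrm{pa}(y))$ for at least $3\sigma p$ vertices $y$;
- $D_x$ consists of the $z\notin\mathrm{an}(\mathrm{pa}(x))$ whose blockers for $\mathrm{pa}(x)$, if any, all lie in $W(x)$;
- $E_x=B_x\cap D_x$.

By Lemma 7, $\mathrm{sp}(x)\subseteq D_x$, and $E_x$ is determined by $G^x$ and $W(x)$. Call $x$ *confined* if
$$
\deg x\le2d,\qquad|W(x)|\le d/\log p,\qquad|E_x|\le\sqrt\gamma\,p,\qquad|\mathrm{sp}(x)\cap E_x|\ge\sigma b/4. \tag{A.1}
$$

**Lemma 11.** *A $\gamma$-regular MAG with at most $\gamma p$ confined vertices has at least $\delta p/4$ vertices that are $\delta$-pliable.*

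*Proof.* Let $X_0=\{x:t(x)>1-\sigma\}$, so that $|X_0|=(\sigma+o(1))p$.

*Step 1: most sets $E_x$ with $x\in X_0$ are small.* Let $|T_z|\ge3\sigma p$, and suppose that $X=\{x\in X_0:z\in D_x\}$ has at least $\gamma p$ members. Apply (r4) with $Y=T_z\setminus X_0$ to obtain a vertex $y$. It has a child in $X$, so $z\notin\mathrm{an}(\mathrm{pa}(y))$. Hence $z$ has a blocker $w$ for $\mathrm{pa}(y)$.

By Lemma 7(1), $w$ is also a blocker of $z$ for $\mathrm{pa}(x)$, for every child $x\in X$ of $y$. Since $z\in D_x$, all these children lie in $W(w)$. This contradicts (r4), so $|X|<\gamma p$.

Every $z\in B_x$ has $|T_z|\ge3\sigma p$. Therefore $\sum_{x\in X_0}|E_x|\le\gamma p^2$, and all but $\sqrt\gamma\,p$ members of $X_0$ have $|E_x|\le\sqrt\gamma\,p$.

*Step 2: each $z\in B$ lies in $B_x$ for all but at most three of its spouses $x$.* For every $y\in T_z$ with $z\notin\mathrm{an}(\mathrm{pa}(y))$, fix a shortest path from $z$ to a blocker as in Definition 4. Being shortest, it contains exactly one spouse of $z$. It survives in $G^x$ for every other spouse $x$, and $G^x$ has the same ancestral relations as $G$. If $z\notin B_x$, then $x$ must lie on more than $|T_z|-3\sigma p\ge|T_z|/4$ of these paths. At most three spouses can do so.

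*Step 3: $|B|\le\sigma p$.* Let $X_1$ consist of the members of $X_0$ that satisfy the first three conditions of (A.1) and are not confined. By (r1), (r3) and Step 1, $|X_1|\ge\sigma p/2$.

If $|B|>\sigma p$, then (r2) gives at least $\sigma b|X_1|/2$ spouse pairs $(x,z)\in X_1\times B$. Those with $z\in B_x$ have $z\in E_x$, so there are fewer than $\sigma b|X_1|/4$ of them. By Step 2 there are at most $3p$ others. This is impossible, because $b\to\infty$.

*Step 4.* We now have $\sum_y|F_G(\mathrm{pa}(y))|=\sum_z|T_z|\le5\sigma p^2$. So at most $\delta p/10$ vertices $y$ have $|F_G(\mathrm{pa}(y))|>\delta p$. Apart from these and the exceptions in (r1), all $(\delta/2+o(1))p$ vertices with $t>1-\delta/2$ are $\delta$-pliable. ∎

**Lemma 12.** *For every vertex $x$,*
$$
\mathbb P(x\text{ is confined})\le e^{-2d}\qquad\text{and}\qquad\mathbb P^*(x\text{ is confined and deep})\le e^{-2d}.
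$$

*Proof.* Fix $G-x$. The choices of directed edges at $x$ have total weight at most $e^{2d}$. There are at most $p^{d/\log p}=e^d$ choices of $W(x)$. These data determine $E_x$. The spouse sets with at least $\sigma b/4$ members in $E_x$ have total weight at most
$$
e^b\,(4e\sqrt\gamma/\sigma)^{\sigma b/4}.
$$
Given any constant $A$, we can thus choose $\gamma$ so that the attachments making $x$ confined have weight at most $e^{-Ad}$. By Lemma 9(1),
$$
\mathbb P(x\text{ is confined})\le e^{-Ad}\sum_{k\le2d}\frac{Z(p-1,m-k)}{Z(p,m)}\le e^{-(A-C)d}.
$$
If $G$ is canonical and $x$ is deep, then $G-x$ is canonical by Lemma 8. The same calculation with $Z^*$ gives the second bound. ∎

Proposition 1 follows from Lemmas 10–12 and Markov's inequality. ∎

### A.5. Proof of Theorem 3

Let $\nu\in\{a,b\}$, $|s-\nu|\le\nu/2$ and $N\ge(1-\eta)p$ with $\eta\le1/2$. Stirling's formula and $\log(1+u)\le u$ give
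$$
\binom Ns\Big(\frac\nu p\Big)^s\ge\exp\Big\{\nu-\frac{(s-\nu)^2}\nu-3\eta d-o(d)\Big\}. \tag{A.2}
$$
Also, the sets of at most $\delta d$ children of a vertex have total weight at most $(e/\delta)^{\delta d}=e^{gd}$.

Fix a small $\delta>0$. For a MAG $H$ on $[p-1]$, call a set $P$ *light* if $|F_H(P)|\le\delta p$. Let $\rho_k(H)$ be the proportion of $k$-sets that are light. Subsets of light sets are light, by Lemma 7(1). Let $\mathcal I$ be the set of pairs $(H,k)$ with
$$
|k-a|\le\delta d,\qquad|m-e(H)-k-b|\le2\delta d,
$$
and put $\Sigma=\sum_{(H,k)\in\mathcal I}\omega(H)\rho_k(H)$.

By Proposition 1 and symmetry, vertex $p$ is $\delta$-pliable with probability at least $\delta/5$. In that case its parent set is light in $G-p$, and $(G-p,|\mathrm{pa}(p)|)\in\mathcal I$. Its possible parent, spouse and child sets have weights at most $e^a\rho_k$, $e^b$ and $e^{gd}$, respectively. Hence
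$$
Z(p,m)\le e^{d+gd}\,\Sigma. \tag{A.3}
$$

Conversely, let $i\ge0$ and $j$ be integers with $i,|j|\le\min(a,b)/10$. Given $(H,k)\in\mathcal I$, add vertex $p$ with a light set $P$ of $k-i$ parents. Give it $m+j-e(H)-k+i=b+i+j\pm2\delta d$ spouses outside $F_H(P)$. By Lemma 3 and (A.2),
$$
Z(p,m+j)\ge e^{d-gd-C_1(i^2+j^2)/d}\sum_{(H,k)\in\mathcal I}\omega(H)\rho_{k-i}(H), \tag{A.4}
$$
where $C_1$ depends only on $\beta$.

*Step 1: changing the number of edges.* Take $i=0$ and compare (A.3) with (A.4). As $\delta$ is arbitrary,
$$
Z(p,m+j)\ge e^{-C_1j^2/d-o(d)}Z(p,m).
$$
For a small fixed $\eta$, divide any change $j=o(m)$ into at most $1+|j|/\lfloor\eta d\rfloor$ steps of size at most $\eta d$. The total loss in the exponent is at most $C\eta(d+|j|)$. This holds in both directions, which proves (3.1).

*Step 2: light sets are not rare.* Fix a small $\varepsilon>0$. Let $\Sigma_0$ be the part of $\Sigma$ with $\rho_k(H)\le e^{-\varepsilon d}$. For these terms, Lemma 5 and $k\le d$ give $\rho_{k-i}\ge e^{\varepsilon i}\rho_k$. Use (A.4) with $j=0$ and $i=\lfloor\varepsilon d/(2C_1)\rfloor$, so that $i$ parents are exchanged for spouses. With (A.3), this gives
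$$
\Sigma_0\le\exp\{gd-\varepsilon^2d/(4C_1)+O(1)\}\,\Sigma.
$$
So $\Sigma_0\le\Sigma/2$ when $\delta$ is small in terms of $\varepsilon$.

*Step 3: adding two vertices.* Given $(H,k)\in\mathcal I$, add vertices $p$ and $p+1$ with light $k$-sets $P_1,P_2$ of parents. Choose their spouses outside $F_H(P_1)\cup F_H(P_2)$, with sizes $m-e(H)-k$ and $\lfloor d\rfloor-k$. By Lemma 3, (A.2), Step 2 and (A.3),
$$
Z(p+1,m+\lfloor d\rfloor)\ge e^{2d-gd}\sum_{\mathcal I}\omega(H)\rho_k(H)^2\ge\tfrac12e^{2d-gd-\varepsilon d}\,\Sigma\ge e^{d-gd-\varepsilon d}Z(p,m).
$$
Together with (3.1), this gives the lower bound in (3.2). The upper bound follows from (A.3), because $\Sigma\le e^{o(d)}Z(p-1,m)$ by (3.1).

*Step 4.* For $j=o(m)$, iterating (3.1) and (3.2) gives (3.3). Otherwise, pass to a subsequence with $j=\Omega(m)$. Then $dk=o(j)$, and Lemma 10 gives $Z(p-k,m-j)\le e^{o(j)}Z(p,m)$. So (3.3) holds along every sequence of values $j$, and hence uniformly. ∎

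### A.6. Proof of Theorem 1

Let $M$ be the number of weak vertices plus the number of edges that meet them. By Lemma 2, $U\le M$. We prove two propositions, for a fixed $\varepsilon\in(0,\beta/2)$.

**Proposition 2.** *In both models, the following hold with probability at least $1-e^{-\varepsilon d/5}$:*

1. $M\le pe^{-b+2\varepsilon d}$;
2. *all but $o(p)$ vertices are deep, and every vertex has $o(p)$ vertices within distance 3.*

*Moreover, for fixed $\gamma$, the class model is $\gamma$-regular with probability $1-e^{-\Omega(p)}$.*

**Proposition 3.** *In both models, with probability at least $1-e^{-\varepsilon d/6}$, there are at least $\lfloor pe^{-b-3\varepsilon d}\rfloor$ open vertices.*

*Proof of Proposition 2.* A weak vertex $v$ is either isolated or has a *witness*. This is a neighbor $x$ such that all but at most one member of $I(v)\setminus\{x\}$ is adjacent to $x$.

Fix a small $\eta>0$ and a set $R$ of $k=o(p)$ vertices. Let $A_R$ be the event that all degrees are at most $\eta p$ and that each $v\in R$ is isolated or has a witness outside $R$.

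Given $H=G-R$, we bound the total weight of the edge sets meeting $R$ that produce $A_R$, with every edge weight multiplied by $e^{2\eta}$. Write $a'=e^{2\eta}a$ and $d'=e^{2\eta}d$. The edges from one $v\in R$ to $H$ contribute at most
$$
1+2d'\cdot(1+d')\cdot e^{\eta d'}\cdot e^{a'}\le e^{a+C\eta d}.
$$
The four factors account for the witness, the exceptional member of $I(v)$, the remaining members of $I(v)$ and the children. The edges inside $R$ contribute at most $e^{d'k^2/p}=e^{o(dk)}$.

With the original weights, the edge sets of size $j$ therefore have total weight at most $e^{-2\eta j}e^{(a+C\eta d)k}$. Multiply by $Z(p-k,m-j)/Z(p,m)$, use (3.3) and sum over $j$. This gives
$$
\mathbb P(A_R)\le e^{-(b-C\eta d)k}. \tag{A.5}
$$

The degree bound fails with probability $e^{-\Omega(p)}$. Taking $k=1$ shows that a given vertex is weak with probability at most $e^{-b+o(d)}$. Lemma 9(2) controls degrees above $C_0d$, so
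$$
\mathbb EM\le pe^{-b+o(d)}. \tag{A.6}
$$

Next we compare the models. Every undetermined edge is directed in the canonical member. So the members of a class have total weight at most $K^U$ times that of the canonical member, where $K=(2\lambda+\mu)/\lambda=(2-\beta)/(1-\beta)$. By Jensen's inequality,
$$
\mathbb P(G\text{ is canonical})\ge\mathbb EK^{-U}\ge K^{-\mathbb EM}.
$$
Now put $k=\lceil pe^{-b+\varepsilon d}\rceil$, and note that $d^3k=o(p)$. By (A.6), every event $A$ satisfies
$$
\mathbb P^*(A)\le e^k\,\mathbb P(A). \tag{A.7}
$$
With Lemma 10, this proves the claim about regularity.

Choose one witness for each weak vertex that is not isolated. A digraph with out-degrees at most one is 3-colorable. So any $3k$ weak vertices include a set of $k$ that contains none of its own chosen witnesses. By (A.5) with $\eta$ small,
$$
\mathbb P(\text{at least }3k\text{ weak vertices})\le\binom pke^{-(b-\varepsilon d/2)k}+e^{-\Omega(p)}\le e^{-\varepsilon dk/3}.
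$$
By Lemma 9(2), some set of $r\ge k$ vertices meets more than $C_0dr$ edges with probability at most
$$
\sum_{r\ge k}(ep/r)^re^{-C_0dr}\le e^{-dk}.
$$

By (A.7), both events are avoided in either model with probability at least $1-e^{-\varepsilon d/4}$. Then any set of at most $3k$ vertices has at most $3k(1+C_0d)^3=o(p)$ vertices within distance 3. This proves (2).

We also have $M\le3k(1+C_0d)$, which proves (1) if $pe^{-b+\varepsilon d}\ge1$. Otherwise $k=1$, and (A.6) and (A.7) show that $M=0$ with probability at least $1-e^{-\varepsilon d/2}$ in both models. ∎

*Proof of Proposition 3.* We give the proof for the class model. For the graph model, read "graph" for "class" and ignore the references to canonical members.

Fix an integer $\ell\ge10+2/\varepsilon$, and then a sufficiently small $\delta>0$. Call $G$ *typical* if it satisfies Proposition 2(2) and has at least $\delta p/5$ vertices that are deep and $\delta$-pliable. By Proposition 2, Lemmas 11 and 12 and Markov's inequality, $G$ is typical with probability at least $1-2e^{-\varepsilon d/5}$.

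*Step 1: the operator.* Let $G$ be canonical and typical. Choose a tuple $R=(x_0,\dots,x_\ell)$ of deep $\delta$-pliable vertices at mutual distances at least 3. There are at least $(\delta p/6)^{\ell+1}$ choices. By Lemma 8, $H=G-R$ is canonical. Put $P_i=\mathrm{pa}(x_i)$ for $i\ge1$.

Delete all edges at $R$, except those from $P_i$ to $x_i$ for $i\ge1$. Call the deleted edge set $E_-$. It has $a+(\ell+1)b\pm3(\ell+1)\delta d$ members.

Let $V_0$ consist of the strong vertices of $G$ that are at distance at least 3 from $R$ and lie in no $F_G(P_i)$. Then $|V_0|\ge(1-\ell\delta-o(1))p$. Choose independent sets $S_0,\dots,S_\ell\subseteq V_0$. Give $x_0$ the children $S_0$, and give $x_i$ the spouses $S_i$ for $i\ge1$. Call the inserted edge set $E_+$ and the resulting graph $G'$.

We take $|S_0|=\lfloor a\rfloor$, and we take the other sizes as equal as possible subject to $e(G')=m$. Thus $|S_i|=b+b/\ell\pm7\delta d$.

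The graph $G'-x_0$ is a MAG by Lemmas 3 and 7(1). Adding a vertex that has only children creates no long inducing path, so $G'$ is a MAG.

A random subset of $V_0$ of size $O(d)$ spans an edge with probability $O(d^3/p)=o(1)$. By (A.2), the choices of $E_+$ have total weight at least
$$
e^{a+\ell b-b/\ell-gd}\ge e^{a+\ell b-\varepsilon d}. \tag{A.8}
$$
For a given $R$, the possible sets $E_-$ consist of parents of $x_0$, and of spouses and at most $\delta d$ children of each $x_i$. Their total weight is at most
$$
e^{a+(\ell+1)b+(\ell+1)gd}\le e^{a+(\ell+1)b+\varepsilon d}. \tag{A.9}
$$

*Step 2: reversing the operator.* Let $y\in S_i$ and $u\in I(y)$ in $G$. Then $u\notin R$. Also $u$ is not adjacent to $x_i$ in $G'$, because $S_i$ is independent and $y$ is at distance at least 3 from $R$ in $G$. So the edge between $x_i$ and $y$ is in a $v$-structure centered at $y$. No edge from $P_i$ to $x_i$ is in a $v$-structure centered in $P_i$.

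Hence the class of $G'$ and the tuple $R$ determine all $S_i$ and $P_i$. By heredity they determine the class of $H$, and so $H$ itself. Together with $E_-$, they determine $G$.

For $i\ge1$, the arrowheads at $x_i$ from $S_i$ are also in $v$-structures. The bidirected edges of $H$ stay invariant by heredity. So all bidirected edges of $G'$ are invariant, and its class has weight $\omega(G')$.

*Step 3: open vertices.* The vertex $x_0$ is open in $G'$ by Step 2. We claim that every other open vertex $z$ of $G'$ is open in $G$.

The vertices $x_1,\dots,x_\ell$ are centers of $v$-structures in $G'$. So are the strong vertices of $G$ outside $R$, by Lemma 2(1). Thus $z$ is weak in $G$, and it is adjacent to $R$ in neither graph. Its edges, its triangles and the $v$-structures centered at it are unchanged.

Let $(z,y,u)$ be a $v$-structure of $G'$. If $u\notin R$, it is a $v$-structure of $G$. If $u\in R$, then $y$ is strong in $G$, and Lemma 2(1) puts the edge between $z$ and $y$ in a $v$-structure of $G$ centered at $y$. This proves the claim.

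*Step 4: counting.* Let $k=\lfloor pe^{-b-3\varepsilon d}\rfloor$. Let $\pi$ be the probability that $G$ is typical and has fewer than $k$ open vertices. For such $G$, the class of $G'$ has at most $k$ open vertices, so it is compatible with at most $kp^\ell$ tuples $R$. Sum the identity
$$
\omega(G)\,\omega(E_+)=\omega(G')\,\omega(E_-)
$$
over all choices. By Step 2, (A.8) and (A.9),
$$
\pi\,(\delta p/6)^{\ell+1}e^{a+\ell b-\varepsilon d}\le kp^\ell e^{a+(\ell+1)b+\varepsilon d}.
$$
Hence $\pi\le(6/\delta)^{\ell+1}e^{-\varepsilon d}$, and the proposition follows. ∎

*Proof of Theorem 1.* Apply Propositions 2 and 3 with $\varepsilon\beta/3$ in place of $\varepsilon$, and use Lemma 2. Along every admissible sequence, both inequalities of Theorem 1 hold with probability at least $1-e^{-\varepsilon\beta d/19}$. The first holds even with $M$ in place of $U$.

Now allow at most $n$ edges, with $d=2n/p$. The probability of a graph is proportional to $\omega(G)\lambda^{-e(G)}$. Put $\eta=(\log p)^{-1/2}$. By Lemma 10, the graphs with at most $(1-\eta)n$ edges contribute at most $\lambda^{-(1-\eta)n}e^{n+o(n)}$. The canonical graphs with $n$ edges contribute at least $\lambda^{-n}K^{-n}e^{n-o(n)}$.

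Since $\lambda=p^{-1+o(1)}$, in either model there are more than $(1-\eta)n$ edges with probability at least $1-e^{-n}$. Conditioning on the number of edges gives the conclusion with failure probability at most $e^{-\varepsilon\beta d/20}$.

Finally, suppose that no $d_0,c$ make this bound valid throughout $d_0\le d\le p^c$. Then for each integer $k$ there is a counterexample with $k\le d\le p^{1/k}$. These counterexamples form an admissible sequence, which is a contradiction. Decreasing $c$ to at most $\varepsilon\beta/20$ completes the proof. ∎

### A.7. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Part (1) follows from Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. For (2), use Theorem 1 with $\varepsilon/4$ when $\beta d\le4\log p$, and with $1/2$ when $\beta d>4\log p$. The second choice gives an exponent $c$ that depends only on $\beta$. In both ranges we obtain $M<1$ with probability tending to one. So all vertices are strong, and $|\mathcal C|=1$. ∎

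*Proof of Corollary 2.* As just shown, we may assume that all vertices of $G$ are strong. The MAG of $\mathcal D$ is equivalent to $G$, so it equals $G$.

For each edge $u\to v$, some member of $I(u)$ is not adjacent to $v$. Such an edge is *visible* in the sense of Zhang [18]. By [18, Lemma 9], a visible edge $u\to v$ excludes any inducing path of $\mathcal D$ between $u$ and $v$, relative to the latent variables, that has an arrowhead at $u$. In particular, $u$ and $v$ have no common cause that reaches both through latent vertices only.

Let $\mathcal D'$ be the latent projection of $\mathcal D$. It has a directed edge for each direct cause and a bidirected edge for each such common cause, and it has the same separations as $G$. Every edge of $\mathcal D'$ is an adjacency of $G$. Its directed edges keep their direction in $G$, and its bidirected edges are bidirected in $G$ by visibility. So $\mathcal D'$ is a subgraph of $G$, and it is ancestral.

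If $u\to v$ in $G$, then no set separates $u$ from $v$, so $\mathcal D'$ has an inducing path between them [12, Theorem 4.2]. This path is also inducing in $G$, and by Lemma 6 it is not long. Hence $u\to v$ is an edge of $\mathcal D'$.

In a linear model, eliminating the latent variables gives
$$
X_v=\sum_{u\in\mathrm{pa}(v)}\theta_{vu}X_u+\xi_v ,
$$
where the errors of distinct vertices are uncorrelated unless the vertices are spouses. No ancestor of $v$ is a spouse of $v$, so $\xi_v$ is uncorrelated with $X_{\mathrm{pa}(v)}$. Thus the $\theta_{vu}$ are regression coefficients, as in [12, Section 8]. The total effects are the entries of $(\mathrm{Id}-\Theta)^{-1}$, where $\Theta=(\theta_{vu})$. ∎
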